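\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wb}{\mathrm{Wb}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\load}{load}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Sharp Rates and Exact Asymptotics for Learning Probability Measures in Optimal Transport Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation, in the Wasserstein distance $W_p$, of an arbitrary probability measure on a compact $d$-manifold in a Hilbert space.
In the critical dimension $d=2p\ge3$, which includes $W_2$ in dimension four, we prove that the empirical measure satisfies $\EE W_p^p=O(n^{-1/2})$.
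This removes the factor $\log n$ from the best known bound, and gives the minimax rate of the k-means measure for all $d$, $k$ and $n$.
We then find the exact asymptotics of the error of the empirical measure, for every measure, when $d\ge3$ and $1\le p\le d/2$.
The rescaled error tends to a constant if $p<d/2$, and to a constant plus the supremum of a Gaussian process if $p=d/2$.
As part of the proof we show that the two constants of the high resolution formula for empirical measures coincide for all $p\ge1$, which was known for $p=2$.
\end{abstract}

\section{Introduction and Motivation}

We ask how accurately a probability measure $\rho$ on a $d$-dimensional manifold can be learned from $n$ independent samples, when the error is a transportation distance $W_p$ and no regularity is assumed of $\rho$.

Canas and Rosasco~\cite{CR12} proved that, with high probability, the empirical measure $\hat\rho_n$ and a measure computed by k-means are both within $O(n^{-1/(2d+4)})$ of $\rho$ in $W_2$.
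Later work found the optimal exponent~\cite{BL14,DSS13,FG15,WB19}, but left two problems.
First, in the critical dimension $d=2p$ the upper bound has a logarithmic factor, and it was not known whether this factor is needed~\cite{HSM22}.
Second, for general $\rho$ the limit of the rescaled error was not known when $d=2p$. When $d>2p$ it was confined between two constants whose equality was open for $p\ne2$~\cite{HW26}.

We solve both problems for $d\ge3$. Our contributions are the following:
\begin{enumerate}[(a)]
\item for $d=2p$ we prove $\EE W_p(\rho,\hat\rho_n)^p\le Cn^{-1/2}$, uniformly in $\rho$ and $n$, with a corresponding bound in probability (theorem~\ref{th:rate});
\item we prove that the two constants are equal for every $p\ge1$ (theorem~\ref{th:const});
\item for every $\rho$ and every $1\le p\le d/2$ we identify the limit of $n^{p/d}W_p(\rho,\hat\rho_n)^p$ (theorem~\ref{th:limit});
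\item we deduce that the squared $W_2$ error of k-means is $O(k^{-2/d}+n^{-1/2})$, which is optimal in every dimension (theorem~\ref{th:kmeans}).
\end{enumerate}
Section~\ref{sec:setup} states the problem, compares these results with earlier ones, and ends with an outline.

\section{Setup and Previous work}\label{sec:setup}

Let $\M$ be a compact $d$-dimensional $C^1$ submanifold, possibly with boundary, contained in the unit ball of a separable Hilbert space $\X$. Let $\lambda_\M$ be its volume measure.
For a Borel probability measure $\rho$ on $\M$, write $\rho_A$ for the density of its absolutely continuous part, which may vanish.
Given an i.i.d.\ sample $x_1,\dots,x_n$ from $\rho$, put $\hat\rho_n=n^{-1}\sum_i\delta_{x_i}$.
For $1\le p<\infty$ and finite measures $\alpha,\sigma$ of equal mass,
\[
W_p^p(\alpha,\sigma)=\inf\Big\{\int\|x-y\|^p\,d\Pi(x,y):\ \Pi\text{ has marginals }\alpha,\sigma\Big\}.
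\]
We use without comment that $W_p^p$ is homogeneous and subadditive in the pair $(\alpha,\sigma)$, and that on a set of diameter $D$ it is $D^p$-Lipschitz in each argument for the total variation norm.
The triangle inequality gives, for $\eps>0$,
\begin{equation}\label{eq:tri}
W_p^p(\alpha,\sigma)\le(1+\eps)W_p^p(\alpha,\nu)+C_\eps W_p^p(\nu,\sigma).
\end{equation}
Constants $c,C>0$ depend only on $d$, $p$, their subscripts and, in statements about the manifold, on $\M$.
Lebesgue measure on $\RR^d$ is written $\lambda$ or $|\cdot|$.

\subsection{Distance between Empirical and Population Measures}

\subsubsection{Bounds in expectation}

The multiscale estimates of~\cite{BL14,DSS13,FG15,WB19} give, for all $\rho$ and $n\ge2$,
\begin{equation}\label{eq:FG}
\EE W_p^p(\rho,\hat\rho_n)\le C\begin{cases}n^{-1/2},&d<2p,\\ n^{-1/2}\log n,&d=2p,\\ n^{-p/d},&d>2p.\end{cases}
\end{equation}
These rates are minimax up to the logarithm~\cite{SP18}.
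For $(d,p)=(2,1)$ a factor $\sqrt{\log n}$ is necessary~\cite{AKT84}.
For $d=2p\ge3$ no logarithm occurs for regular measures such as the uniform one~\cite{GT21}. Hundrieser, Staudt and Munk~\cite{HSM22} record the general critical case as open.

Two Poisson problems govern the finer asymptotics.
For an open cube $\Lambda$, let $\Wb_\Lambda(\alpha,\sigma)$ be the minimum of $\int|x-y|^pd\Pi$ over measures $\Pi$ on $\bar\Lambda\times\bar\Lambda$ whose marginals agree with $\alpha$ and $\sigma$ on $\Lambda$. Thus the boundary can supply or absorb mass~\cite{FiGi10}.
With $\eta$ a Poisson process of unit intensity on $\RR^d$ and $\Lambda=(0,L)^d$, set
\begin{equation}\label{eq:ab}
a(L)=L^{-d}\,\EE W_p^p\Big(\eta|_\Lambda,\frac{\eta(\Lambda)}{L^d}\lambda|_\Lambda\Big),\qquad
b(L)=L^{-d}\,\EE\,\Wb_\Lambda(\eta,\lambda).
\end{equation}
For $d\ge3$ both have finite positive limits, and $\lim b\le\lim a$; see~\cite{GT21} and~\cite[thm.~1.1, prop.~4.1]{HW26}.
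In $\RR^d$, the limit points of $n^{p/d}\EE W_p^p(\rho,\hat\rho_n)$ lie between these two constants multiplied by $\int\rho_A^{1-p/d}$.
This is known if $p<d/2$, or if $\rho$ has a H\"older density bounded above and below on a smooth connected domain~\cite[thm.~1.1]{HW26}. Results of this type go back to~\cite{DY95,BB13,DSS13}.

Barthe and Bordenave~\cite{BB13} conjectured, for the two-sample problem, that the upper and lower constants agree.
For $p=2$ the equality $\lim a=\lim b$ was recently proved by PDE methods (see~\cite[eq.~(1.3)]{HW26} and the reference given there), and Xu~\cite{Xu26} treated the two-sample quadratic problem for $d\ge5$.
Huesmann and Wachtel~\cite{HW26} identified $\lim b$, for every $p$, with the optimal cost of a stationary coupling. They left its equality with $\lim a$ open.

\subsubsection{Bounds in probability and limit laws}

Deviation inequalities accompanying~\eqref{eq:FG} are proved in~\cite{FG15}, again with a logarithmic loss at $d=2p$. Extensions to metric spaces, based on covering numbers, appear in~\cite{WB19,DFM26,J26}.
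Limit laws for $\sqrt n\,W_p^p(\rho,\hat\rho_n)$ are known on finite spaces~\cite{SM18} and, for $p=2$, in dimension $d\le3$~\cite{HKMS22}.
The method of~\cite{HKMS22} requires the class of all Kantorovich potentials to be Donsker, and its authors show that this fails at $d=4$.

\medskip\noindent{\bf Outline}.
Section~\ref{sec:tools} gives two basic lemmas and the lower bounds.
Section~\ref{sec:algos} reduces the analysis of k-means to that of the empirical measure.
Section~\ref{sec:rates} states the main results. The longer proofs are in the appendices.

\section{Optimal transport, flows and quantization}\label{sec:tools}

The first lemma moves the problem to $\RR^d$.

\begin{lemma}\label{lem:chart}
For $0<\eps\le1$ there are a partition of $\M$ into finitely many Borel pieces and a bounded injective map $\psi:\M\to\RR^d$ with the following properties.
The map $\psi$ is $(1+\eps)$-Lipschitz on each piece, $\psi^{-1}$ is $(1+\eps)$-Lipschitz on $\psi(\M)$, and $\lambda_\M$-almost every point is interior to its piece, relative to $\M$.
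\end{lemma}
\begin{proof}
Around each point take a $C^1$ parametrization whose differential there is an isometry. On a small coordinate ball or half-ball it is $(1+\eps)$-bi-Lipschitz for the norm of $\X$.
Cover $\M$ by finitely many such sets, whose boundaries are null, and make them disjoint. Translate their coordinate images to be at mutual distance at least $2\ge\operatorname{diam}\M$.
\end{proof}

The second lemma lets us move mass in relays.
A \emph{flow} is a finite measure $\gamma$ on $\RR^d\times\RR^d$. If $\gamma_1,\gamma_2$ are its marginals, put
\[
\partial\gamma=\gamma_2-\gamma_1,\qquad\load(\gamma)=\gamma_1+\gamma_2,\qquad\cost(\gamma)=\int|x-y|^pd\gamma .
\]
All three are additive. Exchanging the two coordinates changes the sign of $\partial\gamma$ and preserves load and cost.

\begin{lemma}\label{lem:flow}
Let $\mu,\nu$ be probability measures of bounded support and let $\Theta\ge1$.
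If $\partial\gamma=\nu-\mu$ and $\load(\gamma)\le\Theta(\mu+\nu)$, then $W_p^p(\mu,\nu)\le C_\Theta\cost(\gamma)$.
\end{lemma}
\begin{proof}
Let $\sigma_t=(1-t)\mu+t\nu$. For $t\le1/2$ and $s=t/(2\Theta)$ we have $\sigma_t\ge t(\mu+\nu)\ge s\gamma_2$ and $\sigma_{t-s}=\sigma_t-s\gamma_2+s\gamma_1$.
Hence $W_p(\sigma_t,\sigma_{t-s})\le(s\cost(\gamma))^{1/p}$.
Summing along $t_i=\frac12(1-\frac1{2\Theta})^i$ gives $W_p(\sigma_{1/2},\mu)\le C_\Theta\cost(\gamma)^{1/p}$. The same holds for $\nu$ by symmetry.
\end{proof}

\subsection{Lower bounds}

Let $V_{k,p}(\rho)=\inf\int\operatorname{dist}(x,S)^pd\rho$, over sets $S\subset\X$ of at most $k$ points, be the quantization error.
It equals the infimum of $W_p^p(\rho,\sigma)$ over probability measures $\sigma$ supported on at most $k$ points~\cite{P82,GL00,CR12}.
A net of $\M$ shows that $V_{k,p}(\rho)\le Ck^{-p/d}$. The following bounds are standard, and we include them to show that our rates are sharp.

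\begin{proposition}\label{pr:lower}
If $\rho_A\ne0$, then $V_{k,p}(\rho)\ge c_\rho k^{-p/d}$.
Every estimator $\tilde\rho$ supported on at most $k$ points satisfies $\sup_\rho\EE W_p^p(\rho,\tilde\rho)\ge c(k^{-p/d}+n^{-1/2})$.
\end{proposition}
\begin{proof}
There is a set $B$ of positive volume on which $\rho_A$ is bounded below.
Balls of radius $r$ have $\lambda_\M$-measure at most $Cr^d$, so $k$ balls of radius $c_\rho k^{-1/d}$ cover at most half of $B$. This gives the first claim and the term $k^{-p/d}$.
Next fix $x\ne y$ in $\M$, and let $\rho_\pm$ give mass $\frac12\pm\frac1{4\sqrt n}$ to $x$ and the rest to $y$.
Then $W_p^p(\rho_+,\rho_-)=\|x-y\|^p/(2\sqrt n)$, and the relative entropy of the two sample laws is at most $4/3$. Le Cam's two-point bound gives the term $n^{-1/2}$.
\end{proof}

A standard ultrametric example shows that covering numbers alone cannot remove the logarithm from~\eqref{eq:FG}.
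Let $(e_w)$ be orthonormal vectors indexed by finite words in $16$ letters, and map an infinite word $x$ to $\sum_{j\ge1}2^{-j}e_{x_1\dots x_j}$.
The image has covering numbers of order $\eps^{-4}$.
If $[w]$ is the set of words beginning with $w$, then $\|x-y\|^2=\sum_w4^{-|w|}|1_{[w]}(x)-1_{[w]}(y)|$. For the uniform measure it follows that
\[
\EE W_2^2(\rho,\hat\rho_n)\ge\sum_w4^{-|w|}\,\EE\big|\hat\rho_n[w]-\rho[w]\big|\ge c\,n^{-1/2}\lfloor\log_{16}n\rfloor .
\]

\section{The k-means algorithm as a measure estimator}\label{sec:algos}

Let $\hat S_k$ minimize $\sum_i\operatorname{dist}(x_i,S)^2$ over sets of at most $k$ points, and let $\pi_{\hat S_k}$ be a nearest point projection onto it.
The estimator studied in~\cite{CR12} is the image measure $\pi_{\hat S_k}\hat\rho_n$.
The following reduction is known; see~\cite{P82,WB19}.

\begin{lemma}\label{lem:kmeans}
For every sample and every $k$,
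\[
V_{k,2}(\rho)^{1/2}\le W_2(\rho,\pi_{\hat S_k}\hat\rho_n)\le V_{k,2}(\rho)^{1/2}+2W_2(\rho,\hat\rho_n).
\]
\end{lemma}
\begin{proof}
The function $V_{k,2}^{1/2}$ is the $W_2$ distance to the set of measures supported on at most $k$ points. This gives the left inequality, and shows that $V_{k,2}^{1/2}$ is $1$-Lipschitz.
Since $W_2(\hat\rho_n,\pi_{\hat S_k}\hat\rho_n)=V_{k,2}(\hat\rho_n)^{1/2}$, the triangle inequality gives the right one.
\end{proof}

\section{Learning rates}\label{sec:rates}

The logarithm in~\eqref{eq:FG} arises because each of about $\log n$ dyadic scales is charged $n^{-1/2}$.
We distinguish two kinds of dyadic cubes.
Where the measure splits almost evenly among the children of a cube, mass can cross the cube in short relays, which is cheap because $p>1$.
Where it splits unevenly we pay the full price, but the Hellinger affinity between the measure and the volume drops in proportion.
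The affinity starts at $1$ and stays nonnegative, so these payments add up to $O(n^{-1/2})$.

\subsection{Rates and limits for the empirical measure}

\begin{theorem}\label{th:rate}
Let $d\ge1$, $p\ge1$ and $(d,p)\ne(2,1)$. There is $C=C(\M,p)$ such that, for every probability measure $\rho$ on $\M$ and every $n\ge1$,
\[
\EE W_p^p(\rho,\hat\rho_n)\le C\big(n^{-p/d}+n^{-1/2}\big).
\]
For every $\tau>0$, with probability at least $1-e^{-\tau^2}$,
\[
W_p^p(\rho,\hat\rho_n)\le C\big(n^{-p/d}+(1+\tau)n^{-1/2}\big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

The new case is $d=2p\ge3$. The rate is optimal by proposition~\ref{pr:lower}, and the pair $(2,1)$ must be excluded by~\cite{AKT84}.
To go from rates to limits we need the two constants of~\eqref{eq:ab} to agree.

\begin{theorem}\label{th:const}
For all $d\ge3$ and $p\ge1$, $\ \limsup_{L\to\infty}a(L)\le\liminf_{L\to\infty}b(L)$. Hence the two limits coincide.
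\end{theorem}
\begin{proof}See Appendix~\ref{app:const}.\end{proof}

Write $\beta=\beta_{p,d}=\limsup_La(L)$ for the common value. Let $K=\supp\rho$, fix $x_0\in K$, and define
\begin{gather*}
m_p(\rho)=\int_\M\rho_A^{1-p/d}\,d\lambda_\M,\qquad\Gamma_n=\sup_{\phi\in\Phi}\int\phi\,d(\hat\rho_n-\rho),\\
\Phi=\big\{\phi:K\to\RR\ :\ \phi(x_0)=0,\ |\phi(x)-\phi(y)|\le\|x-y\|^p\text{ for all }x,y\in K\big\}.
\end{gather*}
Let $G$ be a separable centered Gaussian process on $\Phi$ with $\EE G(\phi)G(\phi')=\operatorname{Cov}_\rho(\phi,\phi')$.

\begin{theorem}\label{th:limit}
Let $d\ge3$, and let $\rho$ be any probability measure on $\M$.
\begin{enumerate}[(i)]
\item If $1\le p<d/2$, then $n^{p/d}W_p^p(\rho,\hat\rho_n)\to\beta\,m_p(\rho)$ in $L^1$ and almost surely.
\item If $p=d/2$, then $\sqrt n\,\big(W_p^p(\rho,\hat\rho_n)-\Gamma_n\big)\to\beta\,m_p(\rho)$ in $L^1$. Moreover $\EE\sup_\Phi G<\infty$, and
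\[
\sqrt n\,W_p^p(\rho,\hat\rho_n)\ \longrightarrow\ \beta\int_\M\sqrt{\rho_A}\,d\lambda_\M+\sup_{\phi\in\Phi}G(\phi)\qquad\text{in distribution.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

Part (i) was known for $p=2$ in $\RR^d$, as explained in Section~\ref{sec:setup}.
In part (ii), the constant is the cost of transport at the scale of the sample spacing. The random term is the cost of crossing gaps in the support.

For example, let $p=2$ and $d=4$.
If any two points of $K$ are joined by a rectifiable curve in $K$, then $\Phi=\{0\}$ and the limit is deterministic, however small or irregular the density is.
If $K$ consists of two such sets at distance $D>0$, with masses $w$ and $1-w$, the random term is $D^2\sqrt{w(1-w)}$ times the absolute value of a standard Gaussian.

\subsection{Rates for k-means}

\begin{theorem}\label{th:kmeans}
Let $d\ge1$. For every $\rho$, $n$ and $\tau>0$, with probability at least $1-e^{-\tau^2}$,
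\[
W_2^2(\rho,\pi_{\hat S_k}\hat\rho_n)\le C\big(k^{-2/d}+(1+\tau)n^{-1/2}\big)\qquad\text{for all }1\le k\le n,
\]
where $C$ depends only on $\M$.
If $\rho_A\ne0$ and $k=o(n^{\min(1,d/4)})$, then $W_2^2(\rho,\pi_{\hat S_k}\hat\rho_n)/V_{k,2}(\rho)\to1$ in probability.
\end{theorem}
\begin{proof}
Combine lemma~\ref{lem:kmeans} with theorem~\ref{th:rate}. Use $V_{k,2}(\rho)\le Ck^{-2/d}$ for the first claim, and proposition~\ref{pr:lower} for the second.
\end{proof}

By proposition~\ref{pr:lower}, k-means is therefore minimax optimal, up to a constant, among estimators with $k$ atoms.
Taking $k$ of order $n^{\min(1,d/4)}$ gives a $W_2$ error of order $n^{-1/\max(d,4)}$, compared with $n^{-1/(2d+4)}$ in~\cite{CR12}.
For $d\ne4$ this already follows from~\eqref{eq:FG}; theorem~\ref{th:rate} supplies the remaining dimension.
Our proofs give neither the numerical value of $\beta$ nor a speed of convergence in theorem~\ref{th:limit}.

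\appendix

\section{Proof of theorem~\ref{th:rate}}\label{app:rate}

Let $\mu$ be a probability measure of bounded support in $\RR^d$. Let $f$ be the density of its absolutely continuous part, $\mu_n$ its empirical measure, and $\zeta=\mu_n-\mu$.
Let $\D_j$ be the family of half-open dyadic cubes $Q$ of side $\ell(Q)=2^{-j}$ with $\mu(Q)>0$; we call $j$ the level.
Almost surely no sample point lies in a dyadic cube of zero mass. Put
\[
\mu_Q=\frac{\mu|_Q}{\mu(Q)},\qquad\mu_n^{(J)}=\sum_{Q\in\D_J}\mu_n(Q)\mu_Q,\qquad h(Q)=\sqrt{\mu(Q)|Q|}.
\]
Transport within cubes gives
\begin{equation}\label{eq:within}
W_p^p(\mu_n^{(J)},\mu_n)\le C2^{-Jp}.
\end{equation}
In the rest of this appendix $\mu$ is concentrated on $U=[0,1)^d$.

We first recall the usual dyadic bound~\cite{DSS13,FG15,WB19}.
To couple $\mu$ and $\mu_n^{(J)}$, leave their common part in place. Then match as much of the remainder as possible within cubes of level $J-1$, then $J-2$, and so on.
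After level $j$ the unmatched mass in $Q\in\D_j$ is $|\zeta(Q)|$. Since $\EE\zeta(Q)^2\le\mu(Q)/n$,
\begin{equation}\label{eq:dyadic}
\EE W_p^p(\mu,\mu_n^{(J)})\le C\sum_{j=1}^J2^{-jp}\sum_{Q\in\D_j}\EE|\zeta(Q)|\le\frac C{\sqrt n}\sum_{j=1}^J2^{j(d/2-p)}.
\end{equation}
In the critical case we replace this by the following estimate.

\begin{proposition}\label{pr:critical}
Let $d\ge3$ and $p=d/2$. For all integers $0\le J\le N$,
\[
\EE W_p^p(\mu,\mu_n^{(J)})\le\frac C{\sqrt n}\Big(1-\int_U\sqrt f+2^{-(N-J)/4}\Big)+\frac{C\,2^{Np}}n .
\]
\end{proposition}

The proof adapts three classical devices: the monotonicity of Hellinger affinities~\cite{K48}, random families of curves as in proofs of Poincar\'e inequalities~\cite{S96}, and stopping times on dyadic trees~\cite{DS93}.

Set $\kappa=2^{1/10}$ and $\omega=\kappa^22^{1-d}$.
Call $Q\in\D_j$ \emph{flat} if each of its $2^d$ children $Q'$ satisfies
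\[
\kappa^{-1}2^{-d}\le\mu(Q')/\mu(Q)\le\kappa2^{-d},
\]
and \emph{rough} otherwise. This classification does not depend on the sample.

\begin{lemma}\label{lem:rough}
$\sum_{Q\text{ rough}}h(Q)\le C\big(1-\int_U\sqrt f\big)$, where the sum runs over all levels.
\end{lemma}
\begin{proof}
Summing over all $2^d$ children,
\[
h(Q)-\sum_{Q'}h(Q')=\frac{h(Q)}2\sum_{Q'}\Big(\sqrt{\mu(Q')/\mu(Q)}-2^{-d/2}\Big)^2 .
\]
This is nonnegative, and at least $c\,h(Q)$ if $Q$ is rough.
So, with $H_j=\sum_{Q\in\D_j}h(Q)$, the rough cubes of level $j$ contribute at most $C(H_j-H_{j+1})$.
Finally $H_0=1$, and $H_j\ge\int_U\sqrt f$ by the Cauchy--Schwarz inequality on each cube.
\end{proof}

\begin{lemma}\label{lem:relay}
Let $\mathcal S$ be a finite partition of a dyadic cube $Q$ into proper dyadic subcubes. Suppose that every dyadic subcube of $Q$ strictly containing a member of $\mathcal S$ is flat.
For $R\in\mathcal S$ define $m(R)$ by $\ell(R)=2^{-m(R)}\ell(Q)$.
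Then for each child $Q'$ of $Q$ there is a flow $\gamma$ with $\partial\gamma=\mu_{Q'}-\mu_Q$ and
\[
\load(\gamma)\le C\sum_{R\in\mathcal S}\omega^{m(R)}\mu_R,\qquad\cost(\gamma)\le C\sum_{R\in\mathcal S}\omega^{m(R)}\ell(R)^p .
\]
\end{lemma}
\begin{proof}
Each $R\in\mathcal S$ has a flat parent, hence positive mass.
Let $\bar\mu$ spread the mass $\mu(R)/\mu(Q)$ uniformly over each $R\in\mathcal S$.
By flatness, every dyadic cube $m$ generations below $Q$ has $\bar\mu$-mass at most $(\kappa2^{-d})^m$.
Take independent points $X\sim\bar\mu$ and $Y\sim\bar\mu(\cdot\mid Q')$. The law of $Y$ is at most $\kappa2^d\bar\mu$.

Join $X$ to $Y$ by $d$ segments, the $i$-th of which changes the $i$-th coordinate.
Let $R=I_1\times\dots\times I_d\in\mathcal S$ and $m=m(R)$.
The $i$-th segment meets $R$ only if $Y_l\in I_l$ for all $l<i$ and $X_l\in I_l$ for all $l>i$.
These events are independent, with probabilities at most $C\kappa^m2^{-m(i-1)}$ and $\kappa^m2^{-m(d-i)}$.
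So the path meets $R$ with probability at most $C\omega^m$.

The path is connected. Hence, among the cubes of $\mathcal S$ that it meets, there are distinct $R_0,\dots,R_s$ such that $X\in R_0$, $Y\in R_s$ and consecutive closures intersect.
Take the first such chain in a fixed ordering, and put
\[
\gamma=\EE_{X,Y}\sum_{i=1}^s\mu_{R_{i-1}}\otimes\mu_{R_i}.
\]
Then $\partial\gamma=\EE_{X,Y}(\mu_{R_s}-\mu_{R_0})=\mu_{Q'}-\mu_Q$.
Each cube occurs in at most two terms, and the $i$-th term costs at most $C(\ell(R_{i-1})^p+\ell(R_i)^p)$. Both bounds follow.
\end{proof}

\begin{proof}[Proof of proposition~\ref{pr:critical}]
All cubes below have positive mass, and $Q'$ ranges over the children of $Q$.

\emph{Step 1: the traffic through a cube.}
Put $\Delta(Q)=\sum_{Q'}|\zeta(Q')|$ if $Q$ has level less than $J$, and $\Delta(Q)=0$ otherwise.
Let $R^m$ be the $m$-th ancestor of $R$, and define
\[
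I(R)=\sum_{m\ge1:\ R^1,\dots,R^m\text{ flat}}\omega^m\Delta(R^m),\qquad Z(R)=\Delta(R)+I(R).
\]
We have $\|\Delta(Q)\|_{L^2}\le C\sqrt{\mu(Q)/n}$, and $\mu(R^m)\le(\kappa2^d)^m\mu(R)$ for each term of the sum.
Since $d\ge3$,
\[
\omega(\kappa2^d)^{1/2}=2^{1/4}\,2^{1-d/2}\le2^{-1/4}.
\]
If $R\in\D_j$, then $\Delta(R^m)=0$ unless $m>j-J$. Minkowski's inequality therefore gives
\begin{equation}\label{eq:Z}
\|Z(R)\|_{L^2}\le C\,2^{-(j-J)_+/4}\sqrt{\mu(R)/n}.
\end{equation}

\emph{Step 2: stopping.}
Let $\theta_j=2^{-(N-j)/2}$.
A cube $R\in\D_j$ is \emph{saturated} if $j<N$ and $Z(R)>\theta_j\mu(R)$.
It is \emph{active} if $j<N$ and neither $R$ nor any ancestor is saturated.
A \emph{leaf} is a maximal cube that is not active. Leaves are disjoint, and each is saturated or of level $N$.

Let $\mathcal A$ be the family of active cubes of level less than $J$.
Let $\mathcal P$ consist of the leaves of level less than $J$ and the cubes of $\D_J$ not contained in these leaves.
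Put $\nu=\sum_{P\in\mathcal P}\mu_n(P)\mu_P$.
The cubes strictly containing a member of $\mathcal P$ are exactly those of $\mathcal A$, and $\zeta(U)=0$. Telescoping gives
\begin{equation}\label{eq:telescope}
\nu-\mu=\sum_{Q\in\mathcal A}\sum_{Q'}\zeta(Q')(\mu_{Q'}-\mu_Q).
\end{equation}
The measures $\nu$ and $\mu_n^{(J)}$ differ only on leaves $R$ of level less than $J$. On such a leaf both have mass $\mu_n(R)\le\mu(R)+Z(R)$. Hence
\begin{equation}\label{eq:saturated}
W_p^p(\nu,\mu_n^{(J)})\le C\sum_{R\text{ saturated}}\ell(R)^p\big(\mu(R)+Z(R)\big).
\end{equation}

\emph{Step 3: a flow from $\mu$ to $\nu$.}
For each term of~\eqref{eq:telescope} we choose a flow with boundary $\mu_{Q'}-\mu_Q$.
If $Q$ is rough, take $\mu_Q\otimes\mu_{Q'}$.
If $Q$ is flat, apply lemma~\ref{lem:relay} to the partition $\mathcal S(Q)$ of $Q$ into its maximal subcubes that are rough or not active.
Each member of $\mathcal S(Q)$ is an active rough cube or a leaf.
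Multiply each flow by $|\zeta(Q')|$, reverse it if $\zeta(Q')<0$, and sum. The result $\gamma$ satisfies $\partial\gamma=\nu-\mu$.

If $R\in\mathcal S(Q)$, then $Q=R^m$ with $R^1,\dots,R^m$ flat. So the total weight that $R$ receives from lemma~\ref{lem:relay} is at most $CI(R)$. Therefore
\begin{align}
\cost(\gamma)&\le C\sum_{R\text{ active rough}}\ell(R)^pZ(R)+C\sum_{R\text{ leaf}}\ell(R)^pI(R),\label{eq:cost}\\
\load(\gamma)&\le C\sum_{R\text{ active rough}}Z(R)\mu_R+C\sum_{R\text{ leaf}}I(R)\mu_R+\sum_{Q\in\mathcal A}\sum_{Q'}|\zeta(Q')|\mu_{Q'}.\label{eq:load}
\end{align}
We bound the three sums in~\eqref{eq:load}.
\begin{itemize}
\item The first is at most $\sum_{j<N}\theta_j\,\mu\le C\mu$, because active cubes are not saturated.
\item If a leaf has $I(R)\ne0$, its parent is flat and active, so $I(R)=\omega Z(R^1)\le\mu(R^1)\le C\mu(R)$. Leaves are disjoint, so the second sum is at most $C\mu$.
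\item In the third sum, $Q'$ belongs to $\mathcal A$ or to $\mathcal P$. If $Q'\in\mathcal A$ has level $j$, then $|\zeta(Q')|\le\Delta(Q')\le\theta_j\mu(Q')$, and these terms total at most $C\mu$. The terms with $Q'\in\mathcal P$ total at most $\mu+\nu$.
\end{itemize}
Thus $\load(\gamma)\le C(\mu+\nu)$. By lemma~\ref{lem:flow}, \eqref{eq:saturated} and~\eqref{eq:cost}, $W_p^p(\mu,\mu_n^{(J)})$ is at most a constant times
\[
\sum_{R\text{ rough}}\ell(R)^pZ(R)+\sum_{R\in\D_N}\ell(R)^pZ(R)+\sum_{R\text{ saturated}}\ell(R)^p\big(\mu(R)+Z(R)\big).
\]

\emph{Step 4: expectations.}
Since $p=d/2$, we have $\ell(R)^p\sqrt{\mu(R)}=h(R)$.
By~\eqref{eq:Z} and lemma~\ref{lem:rough}, the first sum has mean at most $Cn^{-1/2}(1-\int\sqrt f)$.
By~\eqref{eq:Z} and $H_N\le1$, the second has mean at most $Cn^{-1/2}2^{-(N-J)/4}$.
If $R\in\D_j$ is saturated, then $\mu(R)+Z(R)\le2Z(R)^2/(\theta_j^2\mu(R))$. The right side has mean at most $C2^{N-j}/n$.
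As $d-p=p>1$, the third sum has mean at most
\[
\frac Cn\sum_{j<N}2^{jd}\,2^{-jp}\,2^{N-j}\le\frac{C\,2^{Np}}n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:rate}]
Take $\psi$ from lemma~\ref{lem:chart} with $\eps=1$, and let $\mu=\psi_\#\rho$. Then $W_p(\rho,\hat\rho_n)\le2W_p(\mu,\mu_n)$.
After a translation and a dilation depending only on $\M$, the measure $\mu$ is concentrated on $U$.
Choose $J$ with $2^{Jd}\le n<2^{(J+1)d}$.
Combine~\eqref{eq:within} with~\eqref{eq:dyadic} if $d\ne2p$, and with proposition~\ref{pr:critical} for $N=J$ if $d=2p$. This proves the bound in expectation.

Changing one sample point changes $W_p^p(\rho,\hat\rho_n)$ by at most $C/n$. As in~\cite{WB19}, McDiarmid's inequality gives, for each sign and all $s>0$,
\begin{equation}\label{eq:McD}
\mathbb P\big(\pm(W_p^p(\rho,\hat\rho_n)-\EE W_p^p(\rho,\hat\rho_n))\ge s\big)\le e^{-cns^2}.
\end{equation}
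The bound in probability follows.
\end{proof}

\section{Proof of theorem~\ref{th:const}}\label{app:const}

Let $b_*=\liminf_Lb(L)$, which we may assume finite.
We build a stationary coupling of $\eta$ and $\lambda$ with cost at most $b_*$, and cut it off near the boundary of a large cube.
The first step is due in substance to~\cite{HS13,HW26}; we prove the form that we need.
The second follows the way boundary conditions are changed in stochastic homogenization~\cite{DM86}.

Let $\mathbf C$ be the Campbell measure, defined by $\int F\,d\mathbf C=\EE\sum_{x\in\eta}F(\eta,x)$.
For $F\ge0$ and $\Lambda=(0,L)^d$, stationarity and Fubini's theorem give
\begin{equation}\label{eq:campbell}
\EE\sum_{x\in\eta\cap\Lambda}\int_{\RR^d}F(\eta-y,x-y)\,dy=L^d\int F\,d\mathbf C .
\end{equation}
For measurable $q\ge0$ write $q_y(x)=q(\eta-y,x-y)$. Call $q$ a \emph{rule} if, almost surely,
\begin{equation}\label{eq:rule}
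\sum_{x\in\eta}q_y(x)\le1\ \text{ for a.e. }y,\qquad\int q_y(x)\,dy\le1\ \text{ for all }x\in\eta .
\end{equation}
Its \emph{mass} is $\int q\,d\mathbf C$ and its \emph{cost} is $\int|x|^pq\,d\mathbf C$.
If the mass is $1$, both inequalities in~\eqref{eq:rule} are almost surely equalities, by stationarity and~\eqref{eq:campbell}.

\begin{lemma}\label{lem:rule}
There is a rule of mass $1$ and cost at most $b_*$ with $\int x\,q\,d\mathbf C=0$.
\end{lemma}
\begin{proof}
Choose measurably an optimal plan for $\Wb_\Lambda(\eta,\lambda)$.
Its restriction to $\Lambda\times\Lambda$ has the form $\sum_{x\in\eta}\delta_x\otimes r(\eta;x,y)\,dy$, with $\sum_xr\le1_\Lambda(y)$ and $\int r\,dy\le1_\Lambda(x)$. Put
\[
q^L(\eta,x)=L^{-d}\int_\Lambda r(\eta+z;x+z,z)\,dz .
\]
The first condition in~\eqref{eq:rule} is immediate. The second holds because
\[
\int q^L_y(x)\,dy=L^{-d}\iint r(\eta+u;x+u,z)\,dz\,du\le L^{-d}\int1_\Lambda(x+u)\,du=1.
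\]
By stationarity $q^L$ has cost at most $b(L)$, and its mass is the expected fraction of $\lambda|_\Lambda$ not supplied from $\partial\Lambda$.
Separating the points within distance $\sqrt L$ of $\partial\Lambda$ from the others shows that this mass is at least $1-2dL^{-1/2}-L^{-p/2}b(L)$.

Take $L_i\to\infty$ with $b(L_i)\to b_*$. Since $0\le q^L\le1$ and $\int q^Ld\mathbf C\le1$, the sequence $q^{L_i}$ is bounded in $L^2(\mathbf C)$.
By Mazur's lemma, suitable convex combinations of its tails converge, in $L^2(\mathbf C)$ and almost everywhere, to some $q$.
By~\eqref{eq:campbell} and Fatou's lemma, $q$ is a rule of cost at most $b_*$.
The set $\{|x|\le R\}$ has finite $\mathbf C$-measure, and the approximating rules have mass $O(R^{-p})$ outside it, uniformly. So $q$ has mass $1$.
Finally, replace $q$ by $\frac12(q(\eta,x)+q(-\eta,-x))$.
\end{proof}

Let $P_j$ denote averaging, of functions or measures, over the $2^{jd}$ dyadic subcubes of $\Lambda$ of side $\ell_j=2^{-j}L$.
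Write $\|g\|_p^p=L^{-d}\int_\Lambda|g|^p$.
The next lemma is a Haar version of known comparisons between $W_p$ and negative Sobolev or Besov norms~\cite{Pe18,NB22}.

\begin{lemma}\label{lem:haar}
Let $g\ge0$ be bounded on $\Lambda$, with mean $\bar g\ge1/2$. For every constant $z$,
\[
L^{-d/p}\,W_p(g\lambda|_\Lambda,\bar g\lambda|_\Lambda)\le C\sum_{j\ge0}\ell_j\|P_j(g-z)\|_p .
\]
\end{lemma}
\begin{proof}
On each cube of side $\ell_{j-1}$, the function $P_jg-P_{j-1}g$ is a combination of the $2^d-1$ tensor Haar functions with values $\pm1$.
Each of these is a partial derivative, as a distribution on $\RR^d$, of a function supported in that cube and bounded by $\ell_j$.
Summing over cubes and levels gives a vector field $w$ on $\Lambda$ with $-\operatorname{div}w=(g-\bar g)1_\Lambda$ on $\RR^d$, and with $\|w\|_p$ bounded by the right side of the claim.

The densities $g_t=(1-t)\bar g+tg\ge(1-t)/2$ on $\Lambda$ solve the continuity equation with velocity $w/g_t$.
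The distance $W_p$ is at most the time integral of the $L^p(g_t)$ norm of the velocity, by~\cite[thm.~8.3.1]{AGS08} if $p>1$ and by duality if $p=1$. Thus
\[
W_p(g\lambda|_\Lambda,\bar g\lambda|_\Lambda)\le\int_0^1\Big(\int_\Lambda|w|^pg_t^{1-p}\Big)^{1/p}dt\le2p\,L^{d/p}\|w\|_p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:const}]
Let $q$ be given by lemma~\ref{lem:rule}, and fix $0<\delta<1/4$.
Take a smooth $\chi_0:\RR^d\to[0,1]$ equal to $1$ on $[\delta,1-\delta]^d$ and supported in $[\delta/2,1-\delta/2]^d$. Put $\chi=\chi_0(\cdot/L)$.
Assume $L\ge1/\delta$, and choose $j_0$ with $1\le\ell_{j_0}<2$.

\emph{Step 1: from $\eta|_\Lambda$ to a density.}
Let each $x\in\eta$ send mass $\chi(x)q_y(x)\,dy$ to the points $y\in\Lambda$. By~\eqref{eq:campbell}, the expected cost is at most $b_*L^d$.
Let $M$ be the total mass that the same prescription would send outside $\Lambda$, and spread it uniformly over $\Lambda$ instead.
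Since
\[
\EE M\le L^d\int_{|x|\ge\delta L/2}q\,d\mathbf C=o(L^{d-p}),
\]
this costs $o(L^d)$ on average.
Finally replace $(1-\chi)\eta|_\Lambda$ by $P_{j_0}((1-\chi)\eta)$, at expected cost at most $C\delta L^d$.
We obtain a density $g$ on $\Lambda$, of mean $\bar g=\eta(\Lambda)/L^d$, with
\begin{equation}\label{eq:stepone}
L^{-d}\,\EE W_p^p(\eta|_\Lambda,g\lambda|_\Lambda)\le b_*+C\delta+o(1).
\end{equation}
Writing $\tilde\chi(y)=\sum_{x\in\eta}\chi(x)q_y(x)$, we have $g=1+ML^{-d}+g_1+g_2$, where
\[
g_1=\tilde\chi-P_{j_0}\chi,\qquad g_2=P_{j_0}\big((1-\chi)(\eta-\lambda)\big).
\]
For a random function $u$ on $\Lambda$ put $[u]=(\EE\|u\|_p^p)^{1/p}$. Each $P_j$ is a contraction for this norm.

\emph{Step 2: the term $g_1$.}
Let $v(y)=\sum_{x\in\eta}(x-y)q_y(x)$.
This stationary field is a function of $\eta-y$. It has mean zero, and a finite $p$-th moment by Jensen's inequality.
Since $\sum_xq_y(x)=1$, Taylor's formula gives
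\[
\big|L(\tilde\chi-\chi)(y)-\nabla\chi_0(y/L)\cdot v(y)\big|\le C_\delta\sum_{x\in\eta}q_y(x)\,|x-y|\min\Big(1,\frac{|x-y|}L\Big).
\]
The right side tends to zero in $[\,\cdot\,]$, by Jensen's inequality and dominated convergence.
Also $|\chi-P_{j_0}\chi|\le C_\delta/L$. Hence $L[g_1]$ stays bounded as $L\to\infty$.

Fix $j$. For large $L$ we have $j\le j_0$, so $P_jg_1=P_j(\tilde\chi-\chi)$.
The Poisson process is ergodic, so the mean ergodic theorem gives $[P_iv]\to0$ for each fixed $i$.
Approximating $\nabla\chi_0$ uniformly by dyadic step functions, we get $[P_j(\nabla\chi_0(\cdot/L)\cdot v)]\to0$.
Thus $L[P_jg_1]\to0$ for each $j$, and dominated convergence gives
\begin{equation}\label{eq:gone}
\sum_{j\ge0}\ell_j[P_jg_1]=\sum_{j\ge0}2^{-j}L[P_jg_1]\longrightarrow0 .
\end{equation}

\emph{Step 3: the term $g_2$.}
Let $Q$ be a cube with $|Q|\ge1$. The centered variable $\int_Q(1-\chi)\,d(\eta-\lambda)$ has cumulants $\int_Q(1-\chi)^i\le|Q|$ for $i\ge2$.
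So its moments of even order $2i$ are at most $C_i|Q|^i$, and its $L^p$ norm is at most $C|Q|^{1/2}$.
This gives $[P_jg_2]\le C\ell_j^{-d/2}$ for $j\le j_0$.
Moreover $g_2$ vanishes outside a deterministic set of volume $C\delta L^d$, so $[P_jg_2]\le[g_2]\le C\delta^{1/p}$ for every $j$. Since $d\ge3$,
\begin{equation}\label{eq:gtwo}
\sum_{j\ge0}\ell_j[P_jg_2]\le C\sum_{j\ge0}\min\big(\ell_j\delta^{1/p},\ell_j^{1-d/2}\big)\le C\delta^{(1-2/d)/p}.
\end{equation}

\emph{Step 4: conclusion.}
The event $\bar g<1/2$ has probability at most $e^{-cL^d}$, so it contributes at most $CL^pe^{-cL^d}$ to $a(L)$.
On its complement apply lemma~\ref{lem:haar} with $z=1+ML^{-d}$.
By the triangle and Minkowski inequalities and~\eqref{eq:stepone}--\eqref{eq:gtwo},
\[
\limsup_{L\to\infty}a(L)^{1/p}\le(b_*+C\delta)^{1/p}+C\delta^{(1-2/d)/p}.
\]
Letting $\delta\to0$ proves the inequality. The reverse inequality between the limits was recalled in Section~\ref{sec:setup}, and is not used below.
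\end{proof}

\section{Proof of theorem~\ref{th:limit}}\label{app:limit}

Throughout, $d\ge3$ and $1\le p\le d/2$. We keep the notation introduced at the start of Appendix~\ref{app:rate}.
For a dyadic cube $Q$, the cost $\Wb_Q$ refers to its interior $Q^\circ$.
It is $C\ell(Q)^p$-Lipschitz in each argument for total variation, because added mass can be sent to the boundary and removed mass can be supplied from it.

\subsection{The scale of the sample spacing}

For $n\ge T\ge1$, define $J=J(n,T)$ by requiring $t_n:=n2^{-Jd}\in[T,2^dT)$.
Localization at this scale follows~\cite{BB13,DSS13}.

\begin{lemma}\label{lem:cells}
Let $\mu$ have bounded support and let $F\subset\RR^d$ be compact.
Let $S_n$ be the sum of $\Wb_Q(\mu_n,\mu)$ over the dyadic cubes of level $J$ that meet $F$. Then
\begin{align*}
\limsup_{T\to\infty}\limsup_{n\to\infty}\,n^{p/d}\,\EE W_p^p(\mu_n^{(J)},\mu_n)&\le\beta\int f^{1-p/d},\\
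\liminf_{T\to\infty}\liminf_{n\to\infty}\,n^{p/d}\,\EE S_n&\ge\beta\int_Ff^{1-p/d}.
\end{align*}
For fixed $T$, the variance of $n^{p/d}S_n$ tends to zero.
\end{lemma}
\begin{proof}
For $u\in\RR^d$ let $Q$ be the dyadic cube of level $J$ containing $u$, and put $f_J(u)=\mu(Q)/|Q|$.
Let $\alpha_n,\sigma_n$ be the images of $n\mu_n|_Q$ and $n\mu|_Q$ under the homothety from $Q$ to $U$. Define
\[
A_n(u)=t_n^{p/d-1}\,\EE W_p^p\Big(\alpha_n,\frac{\alpha_n(U)}{\sigma_n(U)}\sigma_n\Big),\qquad B_n(u)=t_n^{p/d-1}\,\EE\,\Wb_U(\alpha_n,\sigma_n),
\]
both being zero if $\mu(Q)=0$. By subadditivity and scaling,
\[
n^{p/d}\,\EE W_p^p(\mu_n^{(J)},\mu_n)\le\int A_n,\qquad n^{p/d}\,\EE S_n\ge\int_FB_n .
\]
Apply theorem~\ref{th:rate} on the cube, conditionally on $\alpha_n(U)$, and then Jensen's inequality. This gives $A_n\le Cf_J^{1-p/d}$.
So the $A_n$ have a common bounded support and are bounded in $L^{d/(d-p)}$; in particular they are uniformly integrable.
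The same argument shows that $\sup_La(L)<\infty$.

For almost every $u$, Lebesgue's differentiation theorem gives $|\mu-f(u)\lambda|(Q)=o(|Q|)$. Fix such a $u$.
If $f(u)=0$, then $A_n(u)\to0$.
Otherwise consider any subsequence along which $t_n\to t$, and put $s=tf(u)$.
Then $\sigma_n\to s\lambda|_U$ in total variation.
The process $\alpha_n$ consists of a binomial number of i.i.d.\ points with law $\sigma_n/\sigma_n(U)$. Its law therefore converges in total variation to that of a Poisson process of intensity $s$ on $U$.
Both costs are at most $C(\alpha_n(U)+\sigma_n(U))$, which is bounded in $L^2$, and both are Lipschitz for total variation. After rescaling we obtain
\[
A_n(u)\to f(u)^{1-p/d}a(s^{1/d}),\qquad B_n(u)\to f(u)^{1-p/d}b(s^{1/d}).
\]
Since $s\ge Tf(u)$, Fatou's lemma (in reverse form for the uniformly integrable $A_n$) gives
\[
\limsup_n\int A_n\le\int f^{1-p/d}\sup_{L^d\ge Tf}a(L),\qquad
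\liminf_n\int_FB_n\ge\int_Ff^{1-p/d}\inf_{L^d\ge Tf}b(L).
\]
Let $T\to\infty$, using dominated convergence in the first bound, and monotone convergence and theorem~\ref{th:const} in the second.

Finally, changing one sample point changes $n^{p/d}S_n$ by at most $C_T/n$. The Efron--Stein inequality bounds its variance by $C_T/n$.
\end{proof}

\begin{lemma}\label{lem:cube}
If $\mu$ is concentrated on $U$ and $\eps>0$, then
\[
\limsup_n\,n^{p/d}\,\EE W_p^p(\mu,\mu_n)\le(1+\eps)\beta\int f^{1-p/d}+C_\eps1_{\{p=d/2\}}\Big(1-\int\sqrt f\Big).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:tri} and lemma~\ref{lem:cells}, it suffices to bound $n^{p/d}\EE W_p^p(\mu,\mu_n^{(J)})$.
If $p<d/2$, it is at most $CT^{p/d-1/2}$ by~\eqref{eq:dyadic}.
If $p=d/2$, proposition~\ref{pr:critical} with $N=J+m$ bounds it by $C(1-\int\sqrt f+2^{-m/4}+2^{mp}T^{-1/2})$.
Let $T\to\infty$ and then $m\to\infty$.
\end{proof}

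\subsection{Upper bound}

Write $Y_n=W_p^p(\rho,\hat\rho_n)$. By theorem~\ref{th:rate}, $n^{p/d}\EE Y_n\le C$.
Fix $\eps\in(0,1]$, take $\psi$ from lemma~\ref{lem:chart}, and let $\mu=\psi_\#\rho$ and $\mu_n=\psi_\#\hat\rho_n$.
The map $\psi$ changes volumes by a factor between $(1+\eps)^{-d}$ and $(1+\eps)^d$. Hence
\begin{equation}\label{eq:volume}
(1+\eps)^{-p}m_p(\rho)\le\int f^{1-p/d}\le(1+\eps)^pm_p(\rho).
\end{equation}
Suppose first that $p<d/2$. We have $Y_n\le(1+\eps)^pW_p^p(\mu,\mu_n)$. Apply lemma~\ref{lem:cube} after rescaling, and let $\eps\to0$. This gives
\begin{equation}\label{eq:upsub}
\limsup_n\,n^{p/d}\,\EE Y_n\le\beta m_p(\rho).
\end{equation}

Now let $p=d/2$. The set $\Phi$ is compact in $C(K)$. Choose increasing finite sets $\Phi_m\subset\Phi$, containing $0$, such that $\Phi_m$ is a $1/m$-net of $\Phi$.
Put $\Gamma_{n,m}=\max_{\phi\in\Phi_m}\int\phi\,d(\hat\rho_n-\rho)$, so that $0\le\Gamma_{n,m}\le\Gamma_n\le Y_n$. We claim that
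\begin{equation}\label{eq:upcrit}
\lim_{m\to\infty}\limsup_{n\to\infty}\sqrt n\,\EE(Y_n-\Gamma_{n,m})\le\beta m_p(\rho).
\end{equation}
Fix a level $j$, and let $\rho_n^{(j)}$ be the image of $\mu_n^{(j)}$ under $\psi^{-1}$.

\emph{Step 1: transport within the cubes of level $j$.}
For $Q\in\D_j$, rescale $\mu_Q$ to $U$. The square root of its density then has integral $h(Q)^{-1}\int_Q\sqrt f$.
Condition on the counts $n\mu_n(Q)$, which are almost surely asymptotic to $n\mu(Q)$, and apply lemma~\ref{lem:cube} in each of the finitely many cubes. Theorem~\ref{th:rate} provides domination. We get
\begin{equation}\label{eq:local}
\limsup_n\sqrt n\,\EE W_p^p(\hat\rho_n,\rho_n^{(j)})\le(1+\eps)^{p+1}\beta\int\sqrt f+C_\eps\Big(\sum_{Q\in\D_j}h(Q)-\int\sqrt f\Big).
\end{equation}
The last bracket equals $\int\sqrt{f_j}-\int\sqrt f$. It tends to zero as $j\to\infty$, because $f_j\to f$ almost everywhere and the $\sqrt{f_j}$ are bounded in $L^2$ on a bounded set.

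\emph{Step 2: small perturbations of $\rho$.}
For probability measures $\rho'$ on $K$ tending to $\rho$ in total variation,
\begin{equation}\label{eq:derivative}
W_p^p(\rho,\rho')\le\sup_{\phi\in\Phi}\int\phi\,d(\rho-\rho')+o(\|\rho-\rho'\|_\TV).
\end{equation}
This is the differentiation argument of~\cite{SM18,HKMS22}, which we recall.
By Kantorovich duality there are functions $u,v$ on $K$, uniformly bounded and uniformly Lipschitz, with $v(x_0)=0$, $u(x)-v(y)\le\|x-y\|^p$ and
\[
W_p^p(\rho,\rho')=\int v\,d(\rho-\rho')-\int(v-u)\,d\rho .
\]
As $v\ge u$, we get $W_p^p(\rho,\rho')\le\int v\,d(\rho-\rho')$ and $\int|v-u|\,d\rho\to0$.
Every uniform limit point of $(u,v)$ therefore has $u=v$ on $K=\supp\rho$, and so $v\in\Phi$.
By the Arzel\`a--Ascoli theorem the uniform distance from $v$ to $\Phi$ tends to zero. This proves~\eqref{eq:derivative}.

\emph{Step 3: adding the two costs.}
We reserve a small fraction $\theta$ of the mass for transport between cubes, a device used in~\cite{AGT22}.
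Let $\xi=\rho_n^{(j)}-\rho$ and $\rho'=\rho-\frac{1-\theta}\theta\xi$, so that $\rho=(1-\theta)\rho_n^{(j)}+\theta\rho'$.
By Hoeffding's inequality, the event $\max_{Q\in\D_j}|\zeta(Q)|\le n^{-1/4}$ has probability $1-o(n^{-1/2})$. Since $Y_n$ is bounded, its complement is negligible.
On this event, for large $n$, $\rho'$ is a probability measure on $K$, and $\|\rho-\rho'\|_\TV\to0$ uniformly.
Subadditivity, \eqref{eq:tri} and~\eqref{eq:derivative} give
\begin{align*}
Y_n&\le(1-\theta)W_p^p(\hat\rho_n,\rho_n^{(j)})+\theta W_p^p(\hat\rho_n,\rho')\\
&\le W_p^p(\hat\rho_n,\rho_n^{(j)})+(1+\eps)\Big(\max_{\phi\in\Phi_m}\int\phi\,d\xi+\big(\tfrac1m+o(1)\big)\|\xi\|_\TV\Big)+C_\eps\theta Y_n .
\end{align*}
Choose $\theta$ with $C_\eps\theta\le\eps$.
The measure $\xi$ is the conditional mean of $\hat\rho_n-\rho$ given the counts, so $\EE\max_{\Phi_m}\int\phi\,d\xi\le\EE\Gamma_{n,m}$ by Jensen's inequality.
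Also $\EE\|\xi\|_\TV\le(\#\D_j/n)^{1/2}$.
Hence the left side of~\eqref{eq:upcrit} is at most the right side of~\eqref{eq:local} plus $C\eps$.
Let $j\to\infty$ and then $\eps\to0$, using~\eqref{eq:volume}. This proves~\eqref{eq:upcrit}.

\subsection{Lower bound}

To treat both cases together, replace $\Phi$ by $\{0\}$ when $p<d/2$, so that $\Gamma_n=0$ in that case. We claim that
\begin{equation}\label{eq:low}
\EE\big(\beta m_p(\rho)-n^{p/d}(Y_n-\Gamma_n)\big)_+\longrightarrow0 .
\end{equation}
Keep $\eps$, $\psi$ and $\mu$ as above.

\emph{Step 1: functions in $\Phi$ vary little near density points.}
For $r>0$ let $F_r$ be the set of $x\in K$ such that $\{y\in\M:\|x-y\|<r\}$ lies in one piece of the partition, and
\[
|\phi(x)-\phi(y)|\le\eps\|x-y\|^p\qquad\text{for all }\phi\in\Phi\text{ and }y\in K\text{ with }\|x-y\|<r .
\]
The sets $F_r$ and $\psi(F_r)$ are compact, and they increase as $r$ decreases.
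We show that $\lambda_\M$-almost every $x\in K$ lies in some $F_r$.
For $p<d/2$ this is contained in lemma~\ref{lem:chart}. For $p=d/2>1$ we use a density argument familiar from sharp forms of Sard's theorem~\cite{B93}.

Almost every $x\in K$ is interior to its piece and is such that $\psi(x)$ is a Lebesgue density point of $\psi(K)$.
Fix such an $x$ and an integer $m$. Let $y\in K$ and $s=|\psi(x)-\psi(y)|$.
If $y\ne x$ is close enough to $x$, then $s\le2\|x-y\|$, and every ball of radius $s/m$ centered on the segment $[\psi(x),\psi(y)]$ meets $\psi(K)$.
So $x$ and $y$ are joined in $K$ by $m$ steps, each of length at most $6s/m\le12\|x-y\|/m$.
Thus $|\phi(x)-\phi(y)|\le12^pm^{1-p}\|x-y\|^p$ for all $\phi\in\Phi$. It remains to take $m$ large.

\emph{Step 2: one coupling pays both costs.}
Fix $r$ and $T$, and let $\ell=2^{-J(n,T)}$.
Let $\mathcal G$ be the family of dyadic cubes of side $\ell$ that meet $\psi(F_r)$, and put $S_n=\sum_{Q\in\mathcal G}\Wb_Q(\mu_n,\mu)$.
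Let $E_n=\psi^{-1}(\bigcup\mathcal G)\setminus F_r$. Since $\psi(F_r)$ is compact, $\rho(E_n)\to0$.
Define
\[
e(x,y)=\sum_{Q\in\mathcal G:\ \psi(x)\in Q^\circ\text{ or }\psi(y)\in Q^\circ}\operatorname{length}\big([\psi(x),\psi(y)]\cap Q^\circ\big)^p .
\]
The sum has at most two terms, and $e(x,y)\le\min(|\psi(x)-\psi(y)|^p,C\ell^p)$.

Let $\Pi$ be an optimal coupling of $\hat\rho_n$ and $\rho$. Almost surely it is concentrated on $K\times K$.
For $Q\in\mathcal G$, keep the segments $[\psi(x),\psi(y)]$ having an endpoint in $Q^\circ$, and clip them to $\bar Q$.
The endpoints of the clipped segments form an admissible plan for $\Wb_Q(\mu_n,\mu)$. Hence $S_n\le\int e\,d\Pi$.

Let $n$ be so large that $e\le\eps r^p$. For $\phi\in\Phi$ and $x,y\in K$, we bound $\phi(x)-\phi(y)+e(x,y)$ in three cases.
\begin{itemize}
\item If $\|x-y\|\ge r$, it is at most $(1+\eps)\|x-y\|^p$.
\item If $\|x-y\|<r$ and $x$ or $y$ lies in $F_r$, it is at most $(\eps+(1+\eps)^p)\|x-y\|^p$.
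\item If neither point lies in $F_r$, it is at most $\|x-y\|^p+C\ell^p(1_{E_n}(x)+1_{E_n}(y))$.
\end{itemize}
Integrate against $\Pi$ and take the supremum over $\phi$:
\[
\Gamma_n+S_n\le(1+C\eps)Y_n+C\ell^p(\hat\rho_n+\rho)(E_n).
\]
Multiply by $n^{p/d}$. The last term tends to zero in $L^1$, because $n^{p/d}\ell^p\le C_T$.
By lemma~\ref{lem:cells}, so does $n^{p/d}(S_n-\EE S_n)$.
Since $n^{p/d}\EE Y_n\le C$, the upper limit of the expectation in~\eqref{eq:low} is at most
\[
C\eps+\big(\beta m_p(\rho)-\liminf_n n^{p/d}\,\EE S_n\big)_+ .
\]
Let $T\to\infty$ using lemma~\ref{lem:cells}, then $r\to0$ using Step~1, and finally $\eps\to0$ using~\eqref{eq:volume}. This proves~\eqref{eq:low}.

\subsection{Conclusion}

Consider $n^{p/d}(Y_n-\Gamma_n)-\beta m_p(\rho)$.
Its negative part tends to zero in $L^1$ by~\eqref{eq:low}. Its mean has upper limit at most zero, by~\eqref{eq:upsub} or by~\eqref{eq:upcrit} and $\Gamma_n\ge\Gamma_{n,m}$.
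So it tends to zero in $L^1$.
For $p<d/2$, almost sure convergence follows from~\eqref{eq:McD} and the Borel--Cantelli lemma.

For $p=d/2$, comparing the $L^1$ limit with~\eqref{eq:upcrit} gives
\begin{equation}\label{eq:approx}
\lim_{m\to\infty}\limsup_{n\to\infty}\sqrt n\,\EE|\Gamma_n-\Gamma_{n,m}|=0 .
\end{equation}
For fixed $m$, the multivariate central limit theorem gives $\sqrt n\,\Gamma_{n,m}\to\max_{\Phi_m}G$ in distribution.
These maxima have mean at most $\sup_n\sqrt n\,\EE Y_n\le C$, by Fatou's lemma.
They increase almost surely to $\sup_\Phi G$, because $G$ is separable and continuous in probability. Hence $\EE\sup_\Phi G\le C$.
Together with~\eqref{eq:approx}, this shows that $\sqrt n\,\Gamma_n\to\sup_\Phi G$ in distribution. Slutsky's lemma completes the proof. \qed

\end{document}
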